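# Exact Firing Rate of a Leaky Integrate-and-Fire Neuron with Exponentially Correlated Gaussian Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leaky integrate-and-fire (LIF) neuron is driven by a stationary Gaussian current whose correlation function is a nonzero delta peak plus an exponential of time constant $\tau_c$ and relative weight $\alpha$. Its firing rate is obtained as the limit of explicit finite expressions in parabolic cylinder functions. We prove geometric convergence for every $\tau_c>0$, every $\alpha>-1$ and every refractory period. For each fixed $\alpha>-1$ the solution also gives the exact $\sqrt{\tau_c}$ correction at short correlation times and an expansion to all orders at long ones.

---

Correlations among presynaptic spikes change the rate at which a neuron fires, and a theory of correlated networks needs this dependence as an ingredient. Moreno, de la Rocha, Renart and Parga [1] computed it for the LIF neuron in two limits. For $\tau_c$ much shorter than the membrane time constant $\tau$ and the refractory period $\tau_{ref}$, they found the $\sqrt{\tau_c}$ correction to first order in $\alpha\ge0$. For $\tau_c\gg\tau$ they found the $1/\tau_c$ correction. The range in between was covered by interpolation, as it was in the sequel [2], which extended the slow limit to large $\alpha$.

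For colored noise without a white part, the fast limit is known from boundary-layer theory [3,4], and the rate at any $\tau_c$ obeys an integral equation that is solved numerically [5]. Mixed noise has been treated by finite differences [6]. Related first-passage problems have been expanded for weak colored noise [7], or interpolated between limits when escapes are rare [8]. To our knowledge, no explicit expansion of the rate has been shown to converge at general $\alpha$ and $\tau_c$.

Here we give one, for the Gaussian input of [1] with $\alpha>-1$. We prove that: 1) the rate is determined by a ratio of two convergent series, whose explicit truncations converge geometrically for all $\tau_c>0$ and $\tau_{ref}\ge0$; 2) this convergence is uniform for $\tau_c$ in any bounded range; 3) the $\sqrt{\tau_c}$ correction is governed by one analytic function of $\alpha$, given by a triangular recursion; and 4) the same coefficients give all orders in $1/\tau_c$ at fixed $\alpha$. The leading slow term agrees with [1] when $\tau_{ref}=0$ and corrects a factor otherwise.

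**The model and its input.** Below the threshold $\Theta$ the potential obeys $\dot V=-V/\tau+I(t)$. On reaching $\Theta$ the neuron fires and is held at $H<\Theta$ for a time $\tau_{ref}$. The current keeps evolving during that time. It is stationary and Gaussian, with mean $\mu$ and covariance

$$\sigma_w^2\Big[\delta(t-t')+\frac{\alpha}{2\tau_c}e^{-|t-t'|/\tau_c}\Big],\qquad \sigma_w>0,\quad \alpha>-1. \tag{1}$$

For $\alpha<-1$ this would not be a covariance. The rate $\nu_{out}$ is the long-run number of spikes per unit time, starting from a fixed $V(0)<\Theta$. We write

$$\nu_{out}^{-1}=\tau_{ref}+\tau T$$

and use the parameters

$$k=\sqrt{\tau_c/\tau},\quad \lambda=k^{-2},\quad q=\frac{\alpha}{1+\alpha+k^2},\quad p=1-q,\quad r=e^{-\tau_{ref}/\tau_c}.$$

The range $\alpha>-1$ corresponds to $-\lambda<q<1$. The variable $x=(V-\mu\tau)\sqrt{2p/(\sigma_w^2\tau)}$ has unit variance when there is no threshold. Its values at threshold and reset are called $\theta$ and $h$. With time in units of $\tau$, the noise $\dot x+x$ has covariance

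$$2p\,\delta(t)+g^2e^{-\lambda|t|},\qquad g^2=(1+\lambda)q=p\alpha\lambda. \tag{2}$$

**The exact solution.** For $s>0$ let

$$\Psi_s(x)=\int_0^\infty \xi^{s-1}e^{\xi x-\xi^2/2}d\xi=\Gamma(s)e^{x^2/4}D_{-s}(-x),$$

and let $\Psi_0(x)=\int_0^x\Psi_1$. Then $\Psi_s'=\Psi_{s+1}$. Also $\Psi_{s+2}-x\Psi_{s+1}$ equals $s\Psi_s$ for $s>0$ and $1$ for $s=0$. For $m,n\ge0$ define the formal power series

$$M_{mn}(x)=\sum_{j\ge\max(0,m-n)}\frac{q^j}{j!}\binom{n+j}{m}\frac{\Psi_{n\lambda+n+2j-m}(x)}{(1-\lambda)^j}. \tag{3}$$

If $\lambda=1$, replace $(1-\lambda)^{-j}\Psi_s$ by $\partial_s^j\Psi_s$. In every expansion in $q$, the numbers $\lambda,\theta,h,r$ are held fixed. Put

$$G_{mn}=M_{mn}(\theta)-r^mM_{mn}(h),\qquad S_{mn}=\begin{cases}\delta_{0n},&m=0,\\ M_{mn}(\theta),&m\ge1.\end{cases}$$

Let $X_J$ and $Y_J$ be the principal minors of $GS^{-1}$ with indices $0,\dots,J$ and $1,\dots,J$, respectively.

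Call a matrix *graded* if its $(m,n)$ entry is $O(q^{m-n})$ for $m>n$. Products of graded matrices are graded, and so is the inverse when no diagonal entry vanishes at $q=0$. Both $G$ and $S$ are of this kind. Hence $X_J$ and $Y_J$ through order $q^J$ are finite expressions, involving only indices up to $2J$.

The relevant complex domain is

$$\mathcal E_k=\{q:\ (1+k^2)|q|+(1-k^2)\,\mathrm{Re}\,q<2\}. \tag{4}$$

For $k>0$ this is the ellipse $|q|+|q+\lambda-1|<1+\lambda$, whose major axis is the whole range $-\lambda<q<1$. Let $w(q)$ map $\mathcal E_k$ conformally onto the unit disc, with $w(0)=0$. We may take $w=q$ for $k=1$ and $w=\tan^2(\pi\sqrt q/4)$ for $k=0$. Otherwise $w=\vartheta_1(\zeta)^2/\vartheta_4(\zeta)^2$, where $q=(1-\lambda)\sin^2\zeta$ and the theta functions have nome $(1-k)^2/(1+k)^2$.

Re-expand $X_J$ and $Y_J$ in powers of $w$, and let $\tilde X_J$ and $\tilde Y_J$ be their truncations at degree $J$.

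**Theorem 1.** *For the input (1), with any $\tau_c>0$ and $\tau_{ref}\ge0$, the rate exists almost surely. For every $\rho$ with $|w(q)|<\rho<1$,*

$$\frac1{\nu_{out}}=\tau_{ref}+\tau\,\frac{\tilde X_J(w(q))}{\tilde Y_J(w(q))}+O(\rho^J)\qquad(J\to\infty). \tag{5}$$

*Given $\tau_{max}<\infty$ and the other parameters, (5) holds with a single $\rho<1$, uniformly in $0<\tau_c\le\tau_{max}$ and $\tau_{ref}\ge0$.*

We will show that $T$ is a ratio of two Fredholm determinants, both analytic in all of $\mathcal E_k$. Expanding the colored variable in Hermite polynomials is classical [9]. Proving analyticity by a quadratic form and then re-expanding conformally follows the theory of effective transport coefficients [10]. The main new step is Lemma 1, which excludes singularities of the first-passage problem from the ellipse.

*The backward operator.* Treat $(k,q,\theta,h,r)$ as independent parameters, with $q$ complex. Constants $C$ are uniform on compact subsets of $\{k\ge0,\ q\in\mathcal E_k,\ h<\theta,\ 0\le r\le1\}$, so $k>0$ may approach zero. In particular $|g|\le C/k$.

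Let $\gamma$ be the standard Gaussian measure and $e_n=\mathrm{He}_n/\sqrt{n!}$ the Hermite basis of $L^2(\gamma(dz))$, whose norm we write $|\cdot|$. For $f=\sum f_ne_n$ put $f^\perp=f-f_0e_0$. Let $a=\partial_z$, $a^*=z-\partial_z$, $N=a^*a$ and $\partial=\partial_x$. On $x<\theta$ consider

$$L=p\partial^2-x\partial+g(a+a^*)\partial-\lambda N .$$

For small $\epsilon>0$ let $\|u\|^2=\int_{-\infty}^\theta|u(x)|^2e^{-\epsilon x^2/2}dx$, with inner product $(\cdot,\cdot)$. Define the space $\mathcal V$ by

$$\|u\|_{\mathcal V}^2=\|u'\|^2+\lambda\|au\|^2+\|xu\|^2+\|u\|^2 .$$

Let $\mathcal V_0$ be the subspace where $u(\theta)=0$, and let $\|\cdot\|_*$ be the norm of its dual. Bounded sets of $\mathcal V$ are precompact for $\|\cdot\|$, and $\|u^\perp\|\le k\|u\|_{\mathcal V}$.

For $v\in\mathcal V_0$ and $u\in\mathcal V$, the operator acts through the uniformly bounded form

$$(v,-Lu)=(v'-\epsilon xv,\ pu'+gau)+(xv,u')+(av,\ \lambda au-gu').$$

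For $u\in\mathcal V_0$ we have $2\,\mathrm{Re}(xu,u')=\epsilon\|xu\|^2-\|u\|^2$. Therefore

$$\begin{aligned}\mathrm{Re}(u,-Lu)\ge{}&\mathrm{Re}\,p\,\|u'\|^2+\lambda\|au\|^2-2|\mathrm{Im}\,g|\,\|u'\|\,\|au\|\\&+\tfrac\epsilon4\|xu\|^2-\epsilon\|pu'+gau\|^2-\tfrac12\|u\|^2 .\end{aligned}$$

Condition (4) is equivalent to $(\mathrm{Im}\,g)^2<\lambda\,\mathrm{Re}\,p$. So, for small $\epsilon$,

$$\mathrm{Re}(u,-Lu)\ge C^{-1}\|u\|_{\mathcal V}^2-\|u\|^2. \tag{6}$$

We also take $\epsilon<1/2$ so small that

$$\tfrac{1+\epsilon}{1-\epsilon}|q|+|q+\lambda-1|<1+\lambda. \tag{7}$$

This choice can be made uniformly, because $1+\lambda-|q|-|q+\lambda-1|\to2-|q|-\mathrm{Re}\,q$ as $k\to0$.

**Lemma 1.** *For $q\in\mathcal E_k$ and $\kappa\ge0$, the map $\kappa-L:\mathcal V_0\to\mathcal V_0^*$ is invertible. Moreover $\|u\|_{\mathcal V}\le C\|Lu\|_*$ on $\mathcal V_0$.*

*Proof.* By (6) and compactness the map is Fredholm of index zero, so invertibility follows from injectivity. Suppose $(\kappa-L)u=0$. Each mode $u_n$ is then smooth. We transfer $u$ to a problem that is coercive.

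Put $c=g/(1+\lambda)$, so that $gc=q$, and let $d_0^2=(q+\lambda-1)/(1+\lambda)$. Take $d=d_0$, unless $d_0=0$, in which case take $d>0$ small. Define

$$\mathcal Uu=\sum_nu_n(x)\phi_n(x,y),\qquad \phi_n=\sum_{j=0}^n\binom nj^{1/2}c^jd^{\,n-j}e_j(x)e_{n-j}(y).$$

Use Mehler's formula $\sum_jt^je_j(x)^2=(1-t^2)^{-1/2}e^{tx^2/(1+t)}$ at $t=(1-\epsilon)/(1+\epsilon)$. It gives

$$\int|\phi_n|^2\gamma(dy)\le C\big(|c|^2/t+|d|^2\big)^ne^{(1-\epsilon)x^2/2}. \tag{8}$$

By (7), the right side decays geometrically in $n$.

The generating function $\sum\phi_ns^n/\sqrt{n!}=\exp[s(cx+dy)-s^2(c^2+d^2)/2]$ gives, on finite sums,

$$\partial_x\mathcal U=\mathcal U(\partial+ca),\quad \partial_y\mathcal U=d\,\mathcal Ua,\quad d(y-\partial_y)\mathcal U=\mathcal U(a^*+c^2a-cx).$$

With (8), this shows that $U=\mathcal Uu$ converges in $H^1(\gamma\otimes\gamma)$ on the half-plane $x<\theta$ and has zero boundary values. Set $\nabla^*=(x-\partial_x,\ y-\partial_y)$ and

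$$A=\begin{pmatrix}p&gd_0^2/d\\-gd&\lambda+q\end{pmatrix}.$$

Since $gd_0^2=c(\lambda-p)$, the same rules give

$$\nabla^*A\nabla\,\mathcal U=\mathcal U\big[(x-\partial-ca)(p\partial+\lambda ca)+(a^*+c^2a-cx)(\lambda a-g\partial)\big]=-\mathcal UL .$$

If $u$ is cut off after mode $n$, then $\kappa-L$ maps the result to $g\sqrt{n+1}\,(u_{n+1}'e_n-u_n'e_{n+1})$. The image of this under $\mathcal U$ tends to zero by (8). Thus $(\kappa+\nabla^*A\nabla)U=0$ weakly, and

$$\int_{x<\theta}\big(\kappa|U|^2+\nabla\bar U\cdot A\nabla U\big)\,\gamma(dx)\gamma(dy)=0 .$$

The Hermitian part of $A$ has trace $1+\lambda$. For $d=d_0$ its determinant is

$$\mathrm{Re}\,p\ \mathrm{Re}(\lambda+q)-(\mathrm{Im}\,gd)^2=\tfrac14\big[(1+\lambda)^2-(|q|+|q+\lambda-1|)^2\big]>0 .$$

For $d_0=0$ the matrix is close to $\mathrm{diag}(\lambda,1)$. In both cases the Hermitian part is positive definite, so $U=0$.

To recover $u$, put $s_0=1-c^2-d^2$. The generating function shows that

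$$U(x,y)=(2\pi s_0)^{-1/2}\int u(x,z)\,e^{-(z-cx-dy)^2/2s_0}\,dz .$$

This is a bounded functional on $L^2(\gamma)$, because $|1-s_0|<1$ means $\mathrm{Re}(1/s_0)>1/2$. For fixed $x$ it is an entire function of $cx+dy$ that vanishes on a line. Hence the Fourier transform of $u(x,z)e^{-z^2/2s_0}$ vanishes, and $u=0$.

Suppose now that the uniform bound fails. Then there is a sequence with $\|u\|_{\mathcal V}=1$, $\|Lu\|_*\to0$ and convergent parameters. Extend each $u$ by zero. A subsequence converges in $\|\cdot\|$, and by (6) its limit is nonzero. If $k$ has a positive limit, this contradicts injectivity.

If $k\to0$, the limit is $v(x)e_0$ with $v(\theta)=0$. The first two modes of $Lu$ are

$$\begin{aligned}(Lu)_0&=pu_0''-xu_0'+gu_1',\\ (Lu)_1&=pu_1''-xu_1'+g(u_0'+\sqrt2u_2')-\lambda u_1.\end{aligned} \tag{9}$$

Both $(Lu)_0$ and $(g/\lambda)(Lu)_1$ tend to zero as distributions. The second gives $gu_1\to qv'$, and the first then gives $v''=xv'$. So $v'$ is a multiple of $e^{x^2/2}$ with finite norm. This forces $v=0$, a contradiction. ∎

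*From reset to threshold.* Let $B=\max(1,N)^{1/2}$, and let $\mathcal F_j$ be the space with norm $|f|_j=|B^jf|$. For $f\in\mathcal F_1$ let $u_f\in\mathcal V$ solve $Lu_f=0$ with $u_f(\theta)=f$. Let $u_*\in\mathcal V_0$ solve $Lu_*=-1$. By uniqueness these solutions do not depend on $\epsilon$. Write

$$Pf=u_f(h),\qquad \Delta_s=\Psi_s(\theta)-\Psi_s(h),\qquad \tilde\Delta_s=\Psi_s(\theta)-r\Psi_s(h).$$

**Lemma 2.** *For $q\in\mathcal E_k$,*

$$|Pf|_4\le C|f|_1,\qquad |(Pf)^\perp|_4\le Ck^{1/2}|f|_1,\qquad |u_*(h)-\Delta_0e_0|_4\le Ck .$$

*Proof.* We begin with an interior estimate. Let $\chi,\tilde\chi\in C_c^\infty(-\infty,\theta)$, with $\tilde\chi=1$ on the support of $\chi$. We have

$$[L,\chi]v=2p\chi'v'+(p\chi''-x\chi')v+g\chi'zv .$$

Any test function satisfies $|z\varphi^\perp|\le3|a\varphi|$, so

$$\|[L,\chi]v\|_*\le C\|\tilde\chi v\|+\|g\chi'v_1e_0\|_* . \tag{10}$$

Suppose $u\in\mathcal V$ and $Lu=\psi$ contains only the modes $0,1,2$. For $j\ge1$ put $W=\min(B,l)^j$. Then

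$$L(\chi Wu)=\chi W\psi+[L,\chi]Wu+g\chi[z,W]u' .$$

The tridiagonal matrix $[z,W]$ has entries $O(n^{(j-1)/2})$, uniformly in $l\ge1$. Its range is orthogonal to $e_0$, and on such vectors $\|\cdot\|_*\le k\|\cdot\|$. Apply Lemma 1 and (10), and let $l\to\infty$. This gives

$$\|\chi B^ju\|_{\mathcal V}\le C\big(\|\tilde\chi B^{j-1}u\|_{\mathcal V}+\|\psi\|_*\big). \tag{11}$$

Now let $u=u_f$ with $|f|_1=1$. Subtracting $fe^{(x-\theta)/k}$ and using Lemma 1 gives $\|u\|_{\mathcal V}\le Ck^{-1/2}$. We claim that $\|\chi u\|_{\mathcal V}\le C$. Only small $k$ needs an argument. Set

$$\Phi=pu_0'+gu_1,\quad D=1+qk^2,\quad E_1=\tfrac g\lambda u_1,\quad E_2=\tfrac g\lambda(pu_1'-xu_1+\sqrt2gu_2).$$

Then $\|E_1\|+\|E_2\|\le Ck^{1/2}$. By (9),

$$\Phi'=xu_0',\qquad (Du_0+E_2)'=\Phi-E_1 .$$

Hence $Z=D\Phi+xE_2$ satisfies $Z'=xZ/D+(1-x^2/D)E_2-xE_1$. Integrate $(e^{-x^2/2D}Z)'$ from $-\infty$. There is no boundary term, since $\|Z/(1+|x|)\|<\infty$. On any bounded interval ending at $\theta$ we obtain $Z=O(k^{1/2})$, and so $\Phi=O(k^{1/2})$ in $L^2$.

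By Cauchy–Schwarz, the mean of $Du_0+E_2$ over $[\theta-k,\theta]$ is $O(1)$. The equation for its derivative then bounds it on the whole interval. Thus $\|\tilde\chi u\|\le C$, and $gu_1=\Phi-pu_0'$ is locally bounded in $H^{-1}$. The claim follows from (10) and Lemma 1.

Iterating (11) now bounds $v=\chi B^4u$ in $\mathcal V$. Choose $\chi(h)=1$ and apply $|v(h)|^2\le C\|v\|\|v'\|$ to $v$ and to $v^\perp$. This proves the first two estimates.

For the third, put $\hat u=(\Psi_0(\theta)-\Psi_0(x))e_0-(g/\lambda)\Psi_1(x)e_1$. Then

$$\psi:=-1-L\hat u=qk^2\Psi_2e_0+\tfrac g\lambda(p\Psi_3-x\Psi_2)e_1+\sqrt2\tfrac{g^2}\lambda\Psi_2e_2$$

has $\|\psi\|_*\le Ck$, and

$$u_*=\hat u+L^{-1}\psi+\tfrac g\lambda\Psi_1(\theta)u_{e_1}.$$

Apply Lemma 1 and (11) to the middle term, and the first estimate to the last term. ∎

*The two determinants.* On $\mathcal F_1$ define

$$K=r^NP,\qquad \mathbf t=r^Nu_*(h),\qquad Qf=f-Kf+f_0\mathbf t .$$

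Since $Ke_0=e_0$, we have $Qe_0=\mathbf t$. Let $Q^\perp$ be the compression of $Q$ to the modes $n\ge1$.

The embedding $\mathcal F_4\to\mathcal F_1$ has singular values $\max(1,n)^{-3/2}$. By Lemma 2, $Q-1$ therefore has bounded trace norm, and its rows beyond $J$ have trace norm $O(J^{-1/2})$. Put

$$X=\det Q,\qquad Y=\det Q^\perp .$$

For trace-class operators [11],

$$|\det(1+A_1)-\det(1+A_2)|\le\|A_1-A_2\|_{tr}\,e^{1+\|A_1\|_{tr}+\|A_2\|_{tr}} .$$

So the determinants of the finite sections are uniformly bounded and converge uniformly to $X$ and $Y$. They are holomorphic in $g$ by Lemma 1. They are even in $g$, because conjugation by $(-1)^N$ reverses its sign. Hence they, and $X$ and $Y$, are holomorphic in $q\in\mathcal E_k$.

Where $Y\ne0$, there is a unique functional $\pi$ with $\pi(e_0)=1$ and $\pi(Qf^\perp)=0$ for all $f$. The Schur complement formula gives $X/Y=\pi(\mathbf t)$. For small $k$, Lemma 2 shows that $Q^\perp=1+O(k^{1/2})$ in trace norm. Then $\pi$ is uniformly bounded, and

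$$Y=1+O(k^{1/2}),\qquad X/Y=\Delta_0+O(k). \tag{12}$$

*Identification with the firing rate.* Take the physical parameter values, and consider

$$dx=(|g|z-x)dt+\sqrt{2p}\,dW_1,\qquad dz=-\lambda z\,dt+\sqrt{2\lambda}\,dW_2,$$

with $z$ stationary. The Brownian motions have correlation $0$ if $\alpha\ge0$ and $-\sqrt{-\alpha}$ if $\alpha<0$. This is a nondegenerate variant of the representations in [1,2], and it reproduces (2). Its generator is $L$ for $\alpha\ge0$. For $\alpha<0$ it is $i^{-N}Li^N$, with $g=i|g|$. That conjugation changes no norm or principal minor, so we suppress it.

The hitting time $t_\theta$ of the threshold is finite by recurrence. Take $\kappa>0$, $f\in C_c^\infty(\mathbb R)$ and $b\in\{0,1\}$. The function

$$u(x,z)=\mathbb E_{x,z}\Big[e^{-\kappa t_\theta}f(z_{t_\theta})+b\int_0^{t_\theta}e^{-\kappa t}dt\Big]$$

is bounded, is smooth up to the boundary, and solves $(\kappa-L)u=b$. Let $\chi_l=\chi(x/l,z/l)$ be a cutoff in the plane. Because the drift is linear, the coefficients of $[L,\chi_l]$ and their derivatives are bounded uniformly in $l$. So $(\kappa-L)(\chi_l(u-f))$ is bounded in $\mathcal V_0^*$, and Lemma 1 gives $u-f\in\mathcal V_0$. Letting $\kappa\downarrow0$, we find

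$$Pf(z)=\mathbb E_{h,z}f(z_{t_\theta}),\qquad u_*(h,z)=\mathbb E_{h,z}t_\theta .$$

The first identity extends to $\mathcal F_1$ by smoothing and monotone cutoff.

The operator $r^N$ evolves $z$ through the refractory period. Thus $K$ is the transition operator of $z$ from one spike to the next, and $\mathbf t$ is the mean non-refractory time between them. The kernel of $K$ is strictly positive, by positivity of the Poisson kernel of a nondegenerate smooth diffusion.

We use the Krein–Rutman theorem [12]: if a compact operator with positive spectral radius preserves a closed generating cone, its adjoint has a positive eigenfunctional. Apply it to $K$ and the nonnegative functions in $\mathcal F_1$. The functional cannot vanish on $1$, since it would then vanish on the dense set of bounded functions. As $K1=1$, the eigenvalue is one. We obtain an invariant probability $\pi$ with $\mathcal F_1\subset L^1(\pi)$. Positivity of the kernel makes the chain ergodic, so its integrable invariant functions are constant.

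If $Q^\perp f=0$ and $f_0=0$, then $f-Kf$ is constant. Applying $\pi$ shows that the constant is zero, and hence $f=0$. So $Y\ne0$, and $\pi$ is the functional introduced before (12). The value of $z$ at the first spike has a density, so Birkhoff's theorem applies to the successive intervals. The rate therefore exists almost surely, and

$$T=\pi(\mathbf t)=X/Y. \tag{13}$$

*The Taylor coefficients.* Represent $(-c)^{-m}\mathrm{He}_m(z)$ by the monomial $\eta^m$. This diagonal change of basis preserves principal minors, and it gives

$$L=(1-q)\partial^2-x\partial-\big(q\eta+(1+\lambda)\partial_\eta\big)\partial-\lambda\eta\partial_\eta . \tag{14}$$

We build solutions as Laplace integrals, as is done for one-dimensional Ornstein–Uhlenbeck processes [13]. Let $\ell(\xi)=\xi/(1-\lambda)$, or $\xi\log\xi$ if $\lambda=1$. In both cases $\xi\ell'-\lambda\ell=\xi$. Direct differentiation then shows that

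$$F_n=\xi^{n\lambda}(\xi+\eta)^n\exp\big[-\xi^2/2+q\ell(\xi)(\xi+\eta)\big]$$

is annihilated by $\xi\partial_\xi+p\xi^2-q\xi\eta-(1+\lambda)\xi\partial_\eta-\lambda\eta\partial_\eta$.

Define $u^{(n)}=\int_0^\infty e^{\xi x}F_n\,d\xi/\xi$ order by order in $q$. The single divergent term, of order zero in $u^{(0)}$, is read as $\Psi_0$. Expansion and one integration by parts give

$$u^{(n)}=\sum_mM_{mn}(x)\eta^m,\qquad Lu^{(n)}=\delta_{n0}.$$

In the original basis, $c^nu^{(n)}$ is a power series in $g$. Each coefficient has finitely many modes and lies in $\mathcal V$. By uniqueness at $g=0$, applied order by order, this formal solution is the one produced by the Taylor series of the true solution operator.

Subtract a constant from $u^{(n)}$ so that its boundary value $f$ is column $n$ of $S$. The result is $u_f-f_0u_*$. Therefore

$$u^{(n)}(\theta)-r^Nu^{(n)}(h)=Qf,$$

which says that $G=QS$. So $X_J$ and $Y_J$ are the Taylor series of the finite-section determinants of $Q$ and $Q^\perp$.

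*Convergence.* At $q=0$ the graded matrix $Q$ is triangular, with positive diagonal entries $\Delta_0$ and $1-r^n\Psi_{n\lambda}(h)/\Psi_{n\lambda}(\theta)$. The ratio $Y_n/X_n$ is the $(0,0)$ entry of the inverse of its $n$th section. Modulo $q^{J+1}$, column zero of that inverse is supported on the rows $m\le J$. So the ratio is the same modulo $q^{J+1}$ for all $n\ge J$. Letting $n\to\infty$ gives

$$X_JY-Y_JX=O(w^{J+1})\qquad(w\to0).$$

Fix $\rho_1$ with $|w(q)|<\rho_1<1$. All four functions are bounded on $|w|\le\rho_1$, uniformly in $J$. The Schwarz lemma and Cauchy's estimates give

$$|X_JY-Y_JX|+|X_J-\tilde X_J|+|Y_J-\tilde Y_J|\le C\big(|w(q)|/\rho_1\big)^J$$

at $w(q)$. Since $Y_J\to Y\ne0$ there, (5) follows from (13) on taking $\rho_1$ close to $1$.

For uniformity, note that the suitably normalized maps $w$ depend continuously on $k\ge0$, by Carathéodory's kernel theorem. So only a uniform lower bound on $|Y|$ remains to be checked. For small $k$ it is given by (12).

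For $k>0$ the entries of $P$ are continuous in the parameters, because weak limits of solutions solve the limiting problem and that solution is unique. Hence $Y$ is continuous. It is nonzero at physical parameters and equals $1$ at $r=0$. Compactness completes the proof of Theorem 1. ∎

Since row zero of $S$ is $(1,0,0,\dots)$, we have also shown that the Taylor series of $T$ in $q$ is

$$T=1/(G^{-1})_{00}. \tag{15}$$

**The two limits.** We use the notation of [1]. Let $R(t)=\Psi_1(\sqrt2t)=\sqrt{\pi/2}\,e^{t^2}(1+\mathrm{erf}\,t)$. Put $\hat\Theta=(\Theta-\mu\tau)/(\sigma_w\sqrt\tau)$, and define $\hat H$ likewise. The white-noise rate is given by $\nu_0^{-1}=\tau_{ref}+\sqrt2\,\tau\int_{\hat H}^{\hat\Theta}R$. The subscript *eff* means that $\sigma_w^2$ is replaced by $(1+\alpha)\sigma_w^2$.

*Short correlation times.* Define a linear functional on polynomials in $y$, with values in formal power series in $q$, by

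$$\langle1\rangle=1,\qquad \big\langle(y-\sqrt n)^ne^{q\sqrt n\,y}\big\rangle=0\quad(n\ge1). \tag{16}$$

At each order in $q$ this system is triangular. Put $\Lambda(q)=q\langle y\rangle$. The first terms are

$$\Lambda(q)=q+(3-2\sqrt2)q^2+\big(\tfrac{45}2-22\sqrt2+\tfrac{27}2\sqrt3-6\sqrt6\big)q^3+\cdots .$$

**Theorem 2.** *The series $\Lambda$ converges for $|q|<1$ and extends holomorphically to $\mathcal E_0\supset(-\infty,1)$. Fix $\alpha>-1$ and $\mu,\sigma_w,\tau,\Theta,H$. As $\tau_c\to0$, uniformly in $\tau_{ref}\ge0$,*

$$\frac1{\nu_{out}}=\frac1{\nu_{eff}}+\sqrt{\tau\tau_c}\;\Lambda\Big(\frac\alpha{1+\alpha}\Big)\Big[R(\hat\Theta_{eff})-e^{-\tau_{ref}/\tau_c}R(\hat H_{eff})\Big]+o(\sqrt{\tau_c}). \tag{17}$$

*Proof.* By (15), the series $T$ is determined by $\sum_m\pi_mG_{mn}=T\delta_{n0}$ with $\pi_0=1$. Write $\pi_m=(-\sqrt\lambda)^my_m$, and let $k\to0$ with $\theta,h,r$ convergent.

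Laplace's method gives $\Psi_s(x)\sim2^{s/2-1}\Gamma(s/2)e^{x\sqrt s+x^2/4}$ as $s\to\infty$. So $\Psi_{s+j}(\theta)/\Psi_s(\theta)\sim s^{j/2}$, while $\Psi_s(h)/\Psi_s(\theta)$ decays faster than any power of $s$.

Divide equation $n\ge1$ by $\lambda^{n/2}\Psi_{n\lambda}(\theta)$. The coefficient of $q^jy_m$ tends to

$$\frac{(-1)^{m+j}}{j!}\binom{n+j}m n^{(n+2j-m)/2}.$$

The limiting equation is (16), multiplied by $(-1)^ne^{-nq}$. By triangularity, $y_m\to\langle y^m\rangle$ coefficient by coefficient.

In equation $n=0$, the term of (3) with indices $m\le j$ contributes $O(k^{2j-m})$. Only $m=j=1$ contributes at order $k$. Thus the Taylor coefficients of $(X/Y-\Delta_0)/(k\tilde\Delta_1)$ tend to those of $\Lambda$.

Since $\tilde\Delta_1\ge\Delta_1>0$, (12) shows that these functions are holomorphic and uniformly bounded on each compact subset of $\mathcal E_0$, for small $k$. By Vitali's theorem they converge locally uniformly, and the limit is the extension of $\Lambda$. Finally, the physical $q,\theta,h$ differ by $O(k^2)$ from $\alpha/(1+\alpha)$, $\sqrt2\hat\Theta_{eff}$ and $\sqrt2\hat H_{eff}$. ∎

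*Long correlation times.* Let $T^{[J]}$ be the series (15) truncated at order $q^J$.

**Theorem 3.** *Fix $\alpha>-1$ and all other parameters except $\tau_c$. As $\tau_c\to\infty$, $T=T^{[J]}+O(\tau_c^{-J-1})$ for every $J$. In particular,*

$$\nu_{out}=\nu_0+\frac{\alpha\tau^2\nu_0^2}{\tau_c}\Big[\tau\nu_0\big(R(\hat\Theta)-R(\hat H)\big)^2-\frac{\hat\Theta R(\hat\Theta)-\hat HR(\hat H)}{\sqrt2}\Big]+O(\tau_c^{-2}). \tag{18}$$

*Proof.* Here $\lambda\to0$ and $q=\alpha\lambda+O(\lambda^2)$. The function $s\Psi_s(x)$ is analytic at $s=0$, with value $1$. So at $q=0$ each diagonal entry $G_{nn}$ with $n\ge1$ equals $\Delta_0+\tau_{ref}/\tau+O(\lambda)$, while $G_{00}=\Delta_0$. Every other coefficient of $G$ involves only $\Psi_s$ with $s\ge1$, and stays bounded. Hence $T$, and the solution $\beta$ of $G\beta=Te_0$ with $\beta_0=1$, have bounded coefficients. Also $\beta_n=O(q^n)$.

Let $u(x,\eta)$ be $\sum_n\beta_nu^{(n)}$ truncated at order $q^l$. Its coefficient of $q^j$ has degree at most $j$ in $\eta$. By construction,

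$$u(\theta)-r^Nu(h)=T^{[l]},\qquad Lu=1+\psi .$$

By (14), $\psi$ is $-q^{l+1}(\partial^2+\eta\partial)$ applied to the last coefficient. The derivatives $\Psi_{s+1}$ and $\Psi_{s+2}$ that occur are uniformly bounded on $x\le\theta$. Since $\eta^m$ stands for $(-c)^{-m}\mathrm{He}_m$ and $|c|^2=|q|/(1+\lambda)$,

$$|\psi|\le C_l|q|^{(l+1)/2}(1+|z|)^{l+1}.$$

Let $\mathbb E_\pi$ average over one stationary passage from reset to threshold. Birkhoff's theorem, applied to the spike chain and to $z$, gives for $F\ge0$

$$\mathbb E_\pi\int_0^{t_\theta}F(z_t)\,dt\le(T+\tau_{ref}/\tau)\int F\,d\gamma .$$

As $|\nabla u|$ is bounded by a polynomial in $z$, the stopped martingale in Itô's formula is square integrable. Hence $T^{[l]}=T+\mathbb E_\pi\int_0^{t_\theta}\psi\,dt$, and

$$|T-T^{[l]}|\le C_l|q|^{(l+1)/2}(T+\tau_{ref}/\tau).$$

This first shows that $T$ stays bounded. Taking $l=2J+1$ and dropping the terms beyond order $J$ then proves the first claim.

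For every $\lambda\ne1$, (15) gives

$$T^{[1]}=\Delta_0+\frac q{1-\lambda}\Big[\Delta_2-\frac{\Delta_{1+\lambda}\tilde\Delta_1}{\tilde\Delta_\lambda}\Big]. \tag{19}$$

Now use $\tilde\Delta_\lambda=1/(\tau\nu_0)+O(\lambda)$, $\Delta_2=\theta\Psi_1(\theta)-h\Psi_1(h)$ and $(\theta,h)=\sqrt{2(1-q)}\,(\hat\Theta,\hat H)$. Relative to white noise, $T$ changes by $\alpha\lambda(\Delta_2/2-\tau\nu_0\Delta_1^2)+O(\lambda^2)$. This is (18). ∎

**Comparison with earlier formulas.** For $\tau_{ref}\gg\tau_c$, keeping only the first order in $\alpha$ in the correction term of (17) gives $\nu_{eff}-\alpha\sqrt{\tau\tau_c}\,\nu_0^2R(\hat\Theta)$, the formula of [1]. Theorem 2 supplies all higher orders in $\alpha$. It also covers negative correlations, for which [1] relied on simulation. The factor $e^{-\tau_{ref}/\tau_c}$ has the form found in [4] for purely colored noise.

It was noticed in [1] that the short-time formula worked well even at $\tau_{ref}=0$. Equation (17) accounts for this: at the parameters of their Fig. 1, $R(\hat H)$ is about one percent of $R(\hat\Theta)$.

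The coefficient of $1/\tau_c$ in (18) equals $\frac14\alpha\sigma_w^2\,\partial_\mu^2\nu_0$, as quasi-static averaging suggests. In [1] the first term in the bracket carries an extra factor $1/(1-\nu_0\tau_{ref})$. Theorem 3 shows that this factor is absent when the current keeps evolving during the refractory period.

Between the two limits, (19) gives the effect of weak correlations in closed form, with a removable singularity at $\tau_c=\tau$. This lowest order is close in spirit to weak-noise and second-order response calculations [7,14]. Theorem 1 removes the restriction to weak correlations and makes interpolation unnecessary.

Some cases remain outside these results. The values $\alpha=-1$ and $q=1$ (no white component) are the vertices of the ellipse, and our convergence ratio tends to one there. The constants in (5) are not evaluated, and we do not claim that they are uniform as $\tau_c\to\infty$, where Theorem 3 applies instead. Several correlation times, or synaptic filtering, would require a new version of Lemma 1.
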